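# TECHNICAL REPORT

Claude

*Autonomous unpublished manuscript*

# UNLABELED SENSING ON A PRIME GRID: A SAMPLING THEOREM FOR BANDLIMITED SIGNALS

## ABSTRACT

Uniform sampling is the most common way to measure a bandlimited signal, but the standard uniqueness guarantees for unlabeled sensing require a generic matrix. For equally spaced samples, Elhami, Scholefield, Béjar and Vetterli [1] counted the solutions when the signal has a single harmonic. In this report we treat general bandwidths, on a grid of prime length $N$. Consider two periodic signals that use only the $K$ lowest frequencies. We prove that if they have $C\sqrt{KN}\log^3N$ sample values in common, where $C$ is an absolute constant, then they differ only by an affine relabeling of the grid. In particular, order $K\log^6K$ unordered uniform samples determine every such signal up to this unavoidable ambiguity, whereas known bounds for roots of unity on curves need order $K^2$. The theorem also covers samples at unknown grid locations and adversarial outliers, and it has versions for sparse signals with unknown frequencies. The guarantees concern uniqueness, and we do not give an efficient recovery algorithm.

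## 1. SOLUTIONS OF THE UNIFORMLY SPACED SETTING FOR GENERAL BANDWIDTH

$$\boldsymbol y=\boldsymbol{P\Phi x}+\boldsymbol\epsilon. \tag{1}$$

In (1), $\boldsymbol P$ is an unknown permutation matrix. Let $N$ be a prime and $\zeta=e^{2\pi i/N}$. We take $\boldsymbol\Phi=(\zeta^{kj})_{j\in\mathbb Z_N,\,k\in\Omega}$, so that $\boldsymbol{\Phi x}$ lists the uniform samples

$$f(j)=\sum_{k\in\Omega}x_k\zeta^{kj},\qquad j\in\mathbb Z_N. \tag{2}$$

The coefficients are arbitrary complex numbers, so real signals are included. We call $f$ *$K$-bandlimited* if we can take $\Omega=\{-L,\dots,L\}$, where $K=2L+1\le N$. We call it *$K$-sparse* if we can take some $\Omega\ni0$ with $|\Omega|\le K$. Different sparse signals may use different sets $\Omega$.

Two signals $f,g$ *share $M$ values* if there are a set $S\subseteq\mathbb Z_N$ of size $M$ and an injection $\pi:S\to\mathbb Z_N$ with

$$f(j)=g(\pi(j))\qquad\forall j\in S. \tag{3}$$

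They are *equivalent* if there are $\gamma,\delta\in\mathbb Z_N$, $\gamma\ne0$, such that $f(j)=g(\gamma j+\delta)$ for all $j$. Equivalent signals have the same unordered samples, so no method can tell them apart.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N$ be prime, and let $f$ and $g$ share $M$ values. Then $f$ and $g$ are equivalent in each of these cases:*

*(a) both are $K$-bandlimited and $M\ge C\sqrt{KN}\log^3N$;*

*(b) both are $K$-bandlimited, $N>K^{5K^2}$ and $M>864K$;*

*(c) both are $K$-sparse and $M>54K^3$;*

*(d) both are $K$-sparse, $(N-1)/2$ is prime and $M\ge C\sqrt{KN}\log^3N$.*

Part (a) is the main result. Taking $M=N$ gives the following sampling theorem.

**Corollary 1.** *There is an absolute constant $C'$ with the following property. Let $K=2L+1\ge3$ and let $N\ge C'K\log^6K$ be prime. Consider (1) with $\boldsymbol\epsilon=\boldsymbol 0$ and $\Omega=\{-L,\dots,L\}$. For every $f$, the solutions are exactly the $K$-bandlimited signals equivalent to $f$, and there are at most $(K-1)N$ of them.*

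*If $x_k\neq0$ for all $0<|k|\le L$, the solutions are the shifts $f(\delta+j)$ and the reflections $f(\delta-j)$. There are then $2N$ solutions, or $N$ if $f$ equals one of its reflections.*

*Proof.* For large $C'$ we have $N\ge C\sqrt{KN}\log^3N$ and $N>3L$, so Theorem 1(a) applies. The signal $f(\gamma j+\delta)$ has coefficient $\zeta^{\delta k}x_k$ at frequency $\gamma k$. If $f$ is not constant, the image of one of its nonzero frequencies determines $\gamma$. This leaves at most $K-1$ choices for $\gamma$.

If all nonzero frequencies of the band occur, then $\gamma$ has a representative in $[-L,L]$. Suppose that $|\gamma|\geq2$. The first multiple $\gamma k$ with $|\gamma k|>L$ has $k\le L$ and $|\gamma k|\le2L<N-L$, so it lies outside the band. Hence $\gamma=\pm1$. The $N$ shifts of a nonconstant signal are distinct because $N$ is prime. □

We prove Theorem 1 in three steps. Section 2 reduces (3) modulo $N$ to identities between polynomials, whose degrees include a certain set $T$. Section 3 shows that $f$ and $g$ are equivalent once sums of elements of $T$ fill enough residue classes. Section 4 shows that they do. Sections 5 and 6 discuss robustness and earlier work.

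## 2. REDUCTION OF THE SAMPLE VALUES MODULO N

From now on we write $p=N$. Let $g$ have coefficients $x'_k$, $k\in\Omega'$. The sets $\Omega,\Omega'$ contain $0$ and have at most $K$ elements each.

### 2.1. Normalization

Fix $\Omega,\Omega',S$ and $\pi$. The pairs $(\boldsymbol x,\boldsymbol x')$ that satisfy (3) form a linear space defined over $\mathbb Q(\zeta)$. For $p\geq3$, the pairs with entries in $\mathbb Q(\zeta)$ are dense in this space. Equivalence is a closed condition, so we may assume that all coefficients lie in $\mathbb Q(\zeta)$. If both signals are constant, they are equal, and we exclude this case.

Let $\mathcal O$ be the localization of $\mathbb Z[\zeta]$ at the prime ideal $(1-\zeta)$. Scale both signals so that all $x_k,x'_k$ with $k\ne0$ lie in $\mathcal O$ and one of them is a unit. After exchanging $f$ and $g$ if necessary, this unit is some $x_k$. Finally subtract $x_0$ from both signals. Then $x_0=0$, and (3) gives $x'_0\in\mathcal O$.

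### 2.2. Matched polynomials

Put $E(t)=\sum_{r=0}^{p-2}t^r/r!\in\mathbb F_p[t]$. Modulo $t^{p-1}$ we have $E(\theta t)E(\theta't)=E((\theta+\theta')t)$. The minimal polynomial of $\zeta$ is $(X-1)^{p-1}$ modulo $p$. Therefore $\zeta\mapsto E(t)$ defines a ring homomorphism $\mathcal O\to\mathbb F_p[t]/(t^{p-1})$.

Write $\sum_lx_{k,l}t^l$ and $\sum_lx'_{k,l}t^l$ for the images of $x_k$ and $x'_k$. Define polynomials $a_r,b_r$, $0\le r\le p-2$, by the following identities modulo $t^{p-1}$:

$$\sum_{k,l}x_{k,l}t^lE(ktX)=\sum_ra_r(X)t^r,\qquad\sum_{k,l}x'_{k,l}t^lE(ktY)=\sum_rb_r(Y)t^r. \tag{4}$$

Explicitly,

$$a_r(X)=\sum_{n=0}^r\frac{X^n}{n!}\sum_kx_{k,r-n}k^n,\qquad b_r(Y)=\sum_{n=0}^r\frac{Y^n}{n!}\sum_kx'_{k,r-n}k^n. \tag{5}$$

Applying the homomorphism to (3) gives

$$a_r(j)=b_r(\pi(j))\qquad\forall j\in S. \tag{6}$$

Let $A=\{k\ne0:x_{k,0}\ne0\}$, $c_k=x_{k,0}$ and $\kappa=|A|$. By the normalization, $1\le\kappa<K$. For $r\ge1$ define

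$$\alpha_r=\sum_{k\in A}c_kk^r,\qquad\beta_r=\sum_kx'_{k,0}k^r,\qquad T=\{r\ge1:\alpha_r\ne0\}.$$

Both $a_r$ and $b_r$ have degree at most $r$, and their coefficients in degree $r$ are $\alpha_r/r!$ and $\beta_r/r!$. In particular, $\deg a_r=r$ for $r\in T$.

By the Vandermonde determinant, a power sum with $m\geq 1$ distinct nonzero bases and nonzero weights cannot vanish at $m$ consecutive exponents. Thus $n_0=\min T$ satisfies $n_0\le\kappa$.

We call $T$ *$(\rho,D)$-rich* if the integers in $[0,D]$ that are sums of elements of $T$ meet at least $n_0/\rho$ residue classes modulo $n_0$. Repetitions and the empty sum are allowed.

### 2.3. Proof of Theorem 1

Theorem 2, proved in Section 3, gives equivalence whenever $T$ is $(\rho,D)$-rich for positive integers $\rho,D$ with

$$D\ge3\rho K,\qquad M>18\rho D. \tag{7}$$

It remains to choose $\rho$ and $D$ in each case.

*Cases (a) and (d).* Put $d=\lceil\log_2p\rceil$. Since $M\le p$, a large $C$ forces $K\le10^{-10}p/d^6$. Theorem 3, proved in Section 4, then shows that $T$ is $(4h,D_0)$-rich, where

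$$h=O\!\left(\frac{d\log\log d}{\log d}\right),\qquad D_0=O\!\left(d^2\sqrt{\log d}\,\sqrt{Kp}\right).$$

Take $\rho=4h$ and $D=\max\{\lceil D_0\rceil,12hK\}$. Then $18\rho D=O(d^3\sqrt{Kp})$, so (7) holds for large $C$.

*Case (b).* With $c_k=0$ outside $A$, we have $\alpha_r=\sum_{k=1}^L(c_k+(-1)^rc_{-k})k^r$. For at least one parity of $r$, these $L$ weights are not all zero. Fix that parity.

For $1\le r_1<\dots<r_L\le16L$, the determinant $\det(k^{r_i})_{i,k\le L}$ is a nonzero integer by Descartes' rule of signs. Its absolute value is at most $L!\,L^{16L^2}<p$. Hence fewer than $L$ integers of the fixed parity in $[1,16L]$ lie outside $T$.

The integers of that parity in $[1,16L]$ meet at least $n_0/2$ classes modulo $n_0$. They meet each of these classes at least $\lfloor8L/n_0\rfloor\ge4L/n_0$ times. So $T$ misses fewer than $n_0/4$ of these classes, and $T$ is $(4,12K)$-rich. Condition (7) becomes $M>864K$.

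*Case (c).* Since $n_0<K$, the empty sum alone makes $T$ $(K,3K^2)$-rich. Condition (7) becomes $M>54K^3$. □

## 3. AFFINE LABELING FROM A RICH DEGREE SET

**Theorem 2.** *In the setting of Section 2, suppose that $T$ is $(\rho,D)$-rich for positive integers $\rho,D$ satisfying (7). Then $f$ and $g$ are equivalent.*

*Proof.* Lemma 1 below gives polynomials $u,v$ with $e=\deg u\le\rho$ such that at least $2M/3$ of the points $(j,\pi(j))$ lie on the curve $u(X)=v(Y)$. By Lemma 2, this curve is a union of $e$ lines $Y=\gamma X+\delta$ with $\gamma\ne0$.

One of these lines contains at least $2M/(3\rho)>2K$ of the points. In particular $\gamma,\delta\in\mathbb F_p$. The signal $f(j)-g(\gamma j+\delta)$ then has at most $2K$ frequencies and more than $2K$ zeros. Chebotarev's theorem states that every minor of $(\zeta^{kj})_{j,k\in\mathbb F_p}$ is nonzero [7]. So this signal vanishes identically. □

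We use the linear Kneser theorem of Hou, Leung and Xiang [8]. It states that nonzero $\Bbbk$-subspaces $W_1,W_2$ of a finite separable extension of a field $\Bbbk$ satisfy

$$\dim W_1W_2\ge\dim W_1+\dim W_2-\dim H. \tag{8}$$

Here $W_1W_2$ is the span of the products, and $H$ is the intermediate field $\{y:yW_1W_2\subseteq W_1W_2\}$.

**Lemma 1.** *Under the hypotheses of Theorem 2, there are nonconstant polynomials $u\in\mathbb F_p[X]$, $v\in\mathbb F_p[Y]$ and polynomials $P_r$ such that*

$$e:=\deg u\le\rho,\qquad a_r=P_r(u),\qquad b_r=P_r(v)\qquad(1\le r\le D).$$

*Moreover, $u(j)=v(\pi(j))$ for at least $2M/3$ elements $j\in S$.*

*Proof.* Let $V_n$ be the $\mathbb F_p$-span of the products $a_{r_1}\cdots a_{r_m}$ with $1\le r_i\le D$ and $\sum r_i\le n$, including the empty product. Let $n<M$. By (6), each $q\in V_n$ has a unique partner $q^*\in\mathbb F_p[Y]$ of degree at most $n$ with $q(j)=q^*(\pi(j))$ on $S$. The map $q\mapsto q^*$ is linear and injective. It satisfies $(qq')^*=q^*q'^*$ for $q\in V_n$ and $q'\in V_{n'}$ when $n+n'<M$.

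The field $\mathbb F_p(a_1,\dots,a_D)$ contains the nonconstant polynomial $a_{n_0}$. By the polynomial form of Lüroth's theorem [10, §1.2], it equals $\mathbb F_p(u)$ for a polynomial $u$, and the polynomials in it form $\mathbb F_p[u]$. Write $a_r=P_r(u)$ and $e=\deg u$.

Put $\Bbbk=\mathbb F_p(a_{n_0})$. The extension $\mathbb F_p(u)/\Bbbk$ has degree $n_0/e<p$, so it is separable. Let $W$ be the $\Bbbk$-span of $V_D$. Polynomials whose degrees are distinct modulo $n_0$ are linearly independent over $\Bbbk$. Richness therefore gives $n_0/\rho\le\dim_\Bbbk W\le n_0/e$, and so $e\le\rho$.

We claim that $W^{2\rho}=\mathbb F_p(u)$. Let $H$ be the stabilizer of $W^{i+1}$, as in (8). If $W\subseteq H$, then $W^{i+1}$ contains $1$ and is closed under multiplication by $W$, so it is the whole field. Otherwise $WH$ is an $H$-space strictly containing $H$, and $\dim H\le\frac12\dim WH$. Applying (8) to $W^i$ and $WH$ then gives

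$$\dim W^{i+1}\ge\dim W^i+\tfrac12\dim W.$$

If this happened for all $1\le i<2\rho$, then $\dim W^{2\rho}$ would exceed $n_0$. This proves the claim.

Thus $\mathbb F_p(u)$ has a $\Bbbk$-basis of $n_0/e$ elements of $V_{2\rho D}$. Put $V=V_{6\rho D}$. Multiplying this basis by the powers $a_{n_0}^i$ with $in_0\le4\rho D$ shows that

$$\dim_{\mathbb F_p}V>4\rho D/e.$$

Let $q\in\mathbb F_p[u]$ be nonzero, of degree at most $D$ in $X$. Both $V$ and $qV$ lie in the space of polynomials in $u$ of degree at most $6\rho D+D$ in $X$. That space has dimension at most $(6\rho D+D)/e+1\le8\rho D/e$. Hence $V\cap qV\neq0$, and $q=q_1/q_2$ with $q_1,q_2\in V$. Define

$$\psi(q)=q_1^*/q_2^*,\qquad\psi(0)=0.$$

After clearing denominators, any relation $q=q'$, $q+q'=q''$ or $qq'=q''$ between such fractions is an identity in $V_{18\rho D}$. Since $18\rho D<M$, it also holds for the partners. So $\psi$ is well defined, linear, and multiplicative as long as the degrees are at most $D$.

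Put $v=\psi(u)$. Then $b_r=\psi(a_r)=P_r(v)$. A finite pole of $v$ would be a pole of $b_{n_0}$, so $v$ is a polynomial.

Finally write $u=q_1/q_2$ as above. We have $u(j)=v(\pi(j))$ for each $j\in S$ with $q_2(j)\ne0$. This excludes at most $6\rho D<M/3$ points. Since $u$ takes each value at most $e$ times, $v$ is not constant. □

**Lemma 2.** *For the polynomials of Lemma 1, $v(Y)-u(X)$ is a constant times a product of $e$ factors $Y-\gamma X-\delta$, with $\gamma,\delta\in\overline{\mathbb F}_p$ and $\gamma\ne0$.*

*Proof.* We first show that $e'=\deg v$ equals $e$. Since $\deg b_{n_0}=n_0e'/e\le n_0$, we have $e'\le e$.

The polynomial $b_{n_0}$ is not constant. By (5), $x'_{k,l}\neq0$ for some $k\ne0$ and some $l<n_0$. Take the least such $l$. By the Vandermonde determinant, $\sum_{k}x'_{k,l}k^r\ne0$ for some $r\in(eK,eK+K]$. Then $r+l\le D$, and (5) shows that $b_{r+l}$ has degree exactly $r$. So $a_{r+l}$ has degree $re/e'$. If $e'<e$, this is at least $r+r/e'>r+K>r+l$, which is impossible. Hence $e'=e$. It follows that $\deg b_{n_0}=n_0$, that is,

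$$\beta_{n_0}\neq0. \tag{9}$$

Since $e<p$, Hensel's lemma applied to $X^{-e}(v(Xy)-u(X))$ shows that the equation $v(Y)=u(X)$ has $e$ distinct roots $Y$ in $\overline{\mathbb F}_p((1/X))$. Each has the form $\gamma X+\delta+O(1/X)$ with $\gamma\neq0$. Suppose that one of them is not affine, say

$$Y=\gamma X+\delta+\varepsilon X^{-\nu}+\cdots,\qquad\varepsilon\ne0,\quad\nu\ge1.$$

The polynomial $u(X)-v(\gamma X+\delta)=v(Y)-v(\gamma X+\delta)$ has leading term of degree $e-1-\nu$. Hence $\nu+1\le e\le\rho$.

For $1\le r\le D$ we have $a_r(X)=b_r(Y)$. Therefore the coefficient of $X^{r-1-\nu}$ in $a_r(X)-b_r(\gamma X+\delta)$ is $\varepsilon\beta_r\gamma^{r-1}/(r-1)!$.

On the other hand, (4) gives constants $y_{k,l}\in\overline{\mathbb F}_p$ such that

$$\sum_r\big(a_r(X)-b_r(\gamma X+\delta)\big)t^r\equiv\sum_{k\in\Omega\cup\gamma\Omega'}\sum_ly_{k,l}t^lE(ktX)\pmod{t^{p-1}}.$$

So the same coefficient equals $\sum_ky_{k,\nu+1}k^{r-1-\nu}/(r-1-\nu)!$ if $r>\nu$, and it equals $0$ otherwise. Multiply both expressions by $z^{r-1}$ and sum over $1\le r\le D$. This gives

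$$z^\nu\sum_{k\in\Omega\cup\gamma\Omega'}y_{k,\nu+1}E(kz)\equiv\varepsilon\sum_{k\in\Omega'}kx'_{k,0}E(\gamma kz)\pmod{z^D}. \tag{10}$$

At most $2K$ frequencies occur in (10), and $2K(\nu+1)\le D<p$. By Lemma 3 below, the two sides agree frequency by frequency. Since $\nu\geq1$, this forces $kx'_{k,0}=0$ for all $k$, contradicting (9). □

**Lemma 3.** *Let $k_1,\dots,k_m\in\overline{\mathbb F}_p$ be distinct, let $\deg q_i\le\nu$, and let $m(\nu+1)<p$. If $\sum_iq_i(z)E(k_iz)\equiv0\pmod{z^{m(\nu+1)}}$, then all $q_i$ are zero.*

*Proof.* Write $q_i=\sum_lq_{il}z^l$, and consider the functional $R\mapsto\sum_{i,l}q_{il}R^{(l)}(k_i)$ on polynomials. For $r<m(\nu+1)$, its value at $X^r$ is $r!$ times the coefficient of $z^r$ in the given sum. So it vanishes on all polynomials of degree less than $m(\nu+1)$. By Hermite interpolation, all $q_{il}$ are zero. □

## 4. RICHNESS OF THE DEGREE SET FOR BANDLIMITED SIGNALS

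In this section $\|y\|$ is the distance from $y$ to the nearest integer, and $\varphi$ is Euler's function. We put

$$d=\lceil\log_2p\rceil,\qquad\eta=10^{-4}\sqrt{\kappa/p},\qquad T_0=T\cap[1,21\kappa].$$

Let $h$ be the largest integer with $\varphi(h)\le\log p/\log d$. The standard lower bounds for $\varphi$ give $h\le2d^2$ and $h=O(d\log\log d/\log d)$. We assume throughout that $K\le10^{-10}p/d^6$. Then

$$d\ge34,\qquad10\kappa\le\eta p,\qquad84\eta\le\frac1{10d^3},\qquad4\eta h<1,\qquad d^2K<p. \tag{11}$$

**Theorem 3.** *Let $K\le10^{-10}p/d^6$. Suppose that $A\subseteq[-L,L]$ with $K=2L+1$, or that $(p-1)/2$ is prime. Then $T$ is $(4h,D_0)$-rich for some $D_0=O(d^2\sqrt{\log d}\sqrt{Kp})$.*

*Proof.* Let $\xi\in\frac1{n_0}\mathbb Z$ satisfy $\|\xi r\|\le\eta$ for all $r\in T_0$. Lemma 4 below gives an integer $m$ with $\|\xi m\|\le4\eta m/\kappa$. It also gives a multiplicative coset of size $m$ with at most $84\eta m$ elements outside $A$.

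If $A\subseteq[-L,L]$, then Lemma 5 gives $m\le h$. If $(p-1)/2$ is prime, then $m$ divides $p-1$ and $m\le2\kappa<(p-1)/2$, so $m\le2\le h$.

In both cases $\|\xi m\|<1/\kappa\le1/n_0$, so $\xi m$ is an integer. Since $\eta<1/m$, it follows that $\xi r$ is an integer for every $r\in T_0$.

Let $G$ be the subgroup of $\mathbb Z_{n_0}$ generated by $T_0$. We have shown two facts.

- The index of $G$ is at most $h$. To see this, take $\xi=1/\gcd T_0$, and recall that $n_0\in T_0$.
- For every nontrivial character $r\mapsto e^{2\pi i\xi r}$ of $G$, where $\xi\in\frac1{n_0}\mathbb Z$, some $r\in T_0$ has $\|\xi r\|>\eta$.

Choose a maximal set $\Lambda\subseteq T_0$ whose subset sums are distinct modulo $n_0$. Then $|\Lambda|\le d$. By maximality, each element of $T_0$ is congruent to a combination of $\Lambda$ with coefficients $0,\pm1$. So each nontrivial character of $G$ satisfies $\sum_{\lambda\in\Lambda}\|\xi\lambda\|>\eta$, and hence $\sum_\lambda\|\xi\lambda\|^2>\eta^2/d$.

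Let $n=\lceil d^2/\eta^2\rceil$, and let $B_\lambda$ be independent $\mathrm{Binomial}(n,\frac12)$ variables. The nontrivial Fourier coefficients of the random element $\sum_\lambda B_\lambda\lambda$ of $G$ have modulus

$$\prod_\lambda|\cos\pi\xi\lambda|^n\le\exp\Big(-4n\sum_\lambda\|\xi\lambda\|^2\Big)\le e^{-4d}<\frac1p.$$

Thus each element of $G$ has probability at most $2/|G|$.

By Hoeffding's inequality, all $B_\lambda$ lie within $\sqrt{n\log d}$ of $n/2$ with probability at least $1-2/d\geq1/2$. So at least $|G|/4$ elements of $G$ are attained with all coefficients in this window. Subtracting a common integer from all coefficients moves the window into $[0,2\sqrt{n\log d}]$ and only translates the attained set. We obtain at least $n_0/(4h)$ residue classes, each represented by a sum of elements of $T$ of size at most

$$D_0=2\sqrt{n\log d}\cdot d\cdot21\kappa=O\big(d^2\sqrt{\log d}\,\sqrt{Kp}\big).\qquad\square$$

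### 4.1. From a thin degree set to a multiplicative coset

We use the following theorem of Corvaja and Zannier [9, Theorem 2]. Let $\mathcal X$ be a smooth projective irreducible curve over $\overline{\mathbb F}_p$. Let $U_1,U_2$ be rational functions on $\mathcal X$ that have nonzero differentials and are multiplicatively independent modulo constants. Let $\Sigma$ be the set of their zeros and poles, and put $\chi=|\Sigma|+2\,\mathrm{genus}(\mathcal X)-2$. Then the number of points with $U_1=U_2=1$ is at most

$$\max\Big\{3\,(2\chi\deg U_1\deg U_2)^{1/3},\ \frac{12\deg U_1\deg U_2}{p}\Big\}. \tag{12}$$

**Lemma 4.** *Let $\xi\in\mathbb R$ satisfy $\|\xi r\|\le\eta$ for all $r\in T_0$. Then there is a divisor $m$ of $p-1$ such that $\|\xi m\|\le4\eta m/\kappa$, and some coset of the subgroup of $\mathbb F_p^*$ of order $m$ has at most $84\eta m$ elements outside $A$.*

*Proof.* We place the points $(1/k,1)$, $k\in A$, on a plane curve with a thin Newton polygon. We then show that many of them lie on a binomial component.

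*A denominator with few monomials.* Consider

$$\mathcal C(z)=\sum_{r\ge1}\alpha_rz^r=\sum_{k\in A}\frac{c_kkz}{1-kz},$$

whose poles are exactly the points $1/k$. Let $\mathcal B_1$ and $\mathcal B_2$ be the sets of integers $r\ge0$ with $\|\xi r\|\le\eta$ and $\|\xi r\|\le2\eta$, respectively. For any interval $I$ of length $y$,

$$|\mathcal B_2\cap I|\le4\,|\mathcal B_1\cap[0,y]|. \tag{13}$$

To see this, split $[-2\eta,2\eta]$ into four intervals of length $\eta$. Sort the elements $r\in\mathcal B_2\cap I$ into four classes according to $\xi r$ modulo $1$, and subtract the least element in each class.

Put $m_i=|\mathcal B_2\cap[0,i\kappa]|$. By (13), $m_{i+1}-m_i\le4m_1$, so $m_{21}\le81m_1<(5/4)^{20}m_1$. Hence some $1\le i\le20$ satisfies

$$m_{i+1}-m_i<m_i/4\le|\mathcal B_1\cap[0,i\kappa]|. \tag{14}$$

Let $Q$ be a polynomial with exponents in $\mathcal B_1\cap[0,i\kappa]$. Up to degree $21\kappa$, the series $Q\mathcal C$ has exponents in $\mathcal B_2$. By (14), we can choose $Q\neq0$ so that $Q\mathcal C$ has no terms with exponent in $(i\kappa,(i+1)\kappa]$.

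For $r>i\kappa$, the coefficient of $z^r$ in $Q\mathcal C$ is $\sum_{k\in A}c_kQ(1/k)k^r$. It vanishes for $\kappa$ consecutive values of $r$, so $Q(1/k)=0$ for all $k\in A$. Therefore $P=Q\mathcal C$ is a nonzero polynomial with exponents in $\mathcal B_2\cap[0,20\kappa]$.

*Lifting to two variables.* Give the monomial $z^rw^n$ the offset $s=\xi r-n$. The *length* of a nonzero Laurent polynomial is the difference between its largest and smallest $r$. Its *width* is the corresponding difference for $s$. Both quantities add under multiplication.

In $P$ and $Q$, replace each $z^r$ by $z^rw^n$, where $n$ is the integer nearest to $\xi r$. Divide the results by their greatest common divisor in $\overline{\mathbb F}_p[z^{\pm1},w^{\pm1}]$. We obtain coprime $\tilde P,\tilde Q$ of length at most $20\kappa$, with widths at most $4\eta$ and $2\eta$, respectively.

The common divisor does not vanish identically at $w=1$, because $Q\neq0$. Hence $\tilde P(z,1)=\mathcal C(z)\tilde Q(z,1)$. Consequently:

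(i) the $\kappa$ points $(1/k,1)$, $k\in A$, lie on $\tilde Q=0$;

(ii) every other nonzero root of $\tilde Q(z,1)$ is a root of $\tilde P(z,1)$.

Let $Q_1,Q_2,\dots$ be the distinct irreducible factors of $\tilde Q$, with lengths $\lambda_i$ and widths $\mu_i$. Then $\sum\lambda_i\le20\kappa$ and $\sum\mu_i\le2\eta$.

*Factors with a two-dimensional Newton polygon.* Let $\mathcal X$ be the smooth projective model of such a curve $Q_i=0$. The degree of $z^rw^n$ on $\mathcal X$ is the difference between the largest and smallest values of $rn'-nr'$ over the exponents $(r',n')$ of $Q_i$. For primitive $(r,n)$, this follows by making $z^rw^n$ one of two monomial coordinates. The general case follows by taking powers. Since $rn'-nr'=sr'-rs'$, we have

$$0<\deg(z^rw^n)\le|s|\lambda_i+|r|\mu_i\qquad\text{for }(r,n)\ne(0,0). \tag{15}$$

The right side of (15) is a norm in $(r,n)$ whose unit ball has area $2/(\lambda_i\mu_i)$. In the plane, the successive minima of a norm are attained by a lattice basis. Minkowski's second theorem therefore gives two monomials that generate all monomials and whose degrees satisfy $d_1d_2\le2\lambda_i\mu_i$.

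By Riemann's inequality [11, §3.11], the genus of $\mathcal X$ is at most $(d_1-1)(d_2-1)$. The two monomials have at most $2d_1+2d_2$ zeros and poles in total. So any two monomials have $\chi\le2d_1d_2\le4\lambda_i\mu_i$.

Take $U_1=w$ and $U_2=z^{p-1}w^n$, where $n$ is an integer nearest to $\xi(p-1)$. By (11) and (15),

$$\deg U_1\le\lambda_i<p,\qquad\deg U_2\le10\kappa+2\eta p\le3\eta p<p.$$

Thus both differentials are nonzero. By (15), the two functions are multiplicatively independent modulo constants. Both equal $1$ at each point $(1/k,1)$ on the curve. By (12), the curve contains at most $3(24\eta p\lambda_i^2\mu_i)^{1/3}+36\eta\lambda_i$ of these points.

Summing with Hölder's inequality, all such factors together contain at most

$$3\,(19200\,\eta^2p\kappa^2)^{1/3}+720\eta\kappa<\kappa/2$$

of the points, because $\eta^2p=10^{-8}\kappa$.

*Binomial factors.* Up to a unit, every remaining factor has the form $z^mw^n-\theta$ with $\gcd(m,n)=1$ and $\theta\neq0$. Its width is less than $1$, so we may take $m\ge1$. It has length $m$ and contains at most $m$ of the points in (i). The lengths of these factors therefore sum to at least $\kappa/2$. Their widths sum to at most $2\eta$. Hence one of them satisfies

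$$|\xi m-n|\le4\eta m/\kappa.$$

Parametrize this curve by $(z,w)=(z_*\tau^{-n},\tau^m)$, where $z_*^m=\theta$. Since $\tilde P$ and $\tilde Q$ are coprime, $\tilde P$ restricts to a nonzero Laurent polynomial in $\tau$. Its exponents range over an interval of length at most

$$20\kappa|\xi m-n|+4\eta m\le84\eta m.$$

So $\tilde P$ has at most $84\eta m$ zeros on the curve.

The equation $z^m=\theta$ has $m$ distinct roots, because $m<p$. By (ii), all but at most $84\eta m$ of them have the form $1/k$ with $k\in A$. In particular, more than half of them lie in $\mathbb F_p$. Their ratios generate all $m$-th roots of unity, so these lie in $\mathbb F_p$ as well. The inverses of the $m$ roots form the required coset. □

### 4.2. Multiplicative cosets inside the band

The next lemma is the only step in the proof of Theorem 1(a) that uses consecutive frequencies. It is a variant of Konyagin's result on small subgroups [12], and its proof uses an argument of Dobrowolski [13].

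**Lemma 5.** *Let $d\geq34$ and $d^2L<p$. Suppose that a coset of the subgroup of $\mathbb F_p^*$ of order $m$ has at most $m/(10d^3)$ elements outside $[-L,L]$. Then $\varphi(m)\le\log p/\log d$.*

*Proof.* Let $\omega$ generate the subgroup. Let $y_i\in(-p/2,p/2)$ be the integer that represents $y\omega^i$, where $y$ is in the coset. By averaging over $y$, we may assume that $|y_i|\le L$ for $0\le i<9d^3$.

Call a nonzero $\Psi=\sum_l\Psi_lX^l\in\mathbb Z[X]$ *small* if

$$\Psi(\omega)\equiv0\pmod p,\qquad\deg\Psi\le8d^3,\qquad\sum_l|\Psi_l|\le d^2.$$

For small $\Psi$ and $0\le i<9d^3-\deg\Psi$, the integer $\sum_l\Psi_ly_{i+l}$ is a multiple of $p$ of absolute value less than $p$. Hence it is zero.

Let $1\le q\le8d^2$. Since $2^d>p$, the pigeonhole principle gives a monic polynomial $R_q$ of degree less than $d$, with coefficients $0,\pm1$, such that $R_q(\omega^q)\equiv0$. The polynomial $R_q(X^q)$ is small.

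In particular, $y_0,\dots,y_{9d^3-1}$ obey the recurrence given by $R_1$. Extend them by this recurrence to an infinite integer sequence, and let $\Pi$ be its minimal polynomial. Then $\Pi$ is a monic integer divisor of $R_1$, and $\Pi(\omega)\equiv0\pmod p$.

Applying a small $\Psi$ to this sequence gives a sequence that obeys $R_1$ and starts with $d$ zeros, so it vanishes. Thus $\Pi$ divides every small polynomial.

Each complex root $\theta$ of $\Pi$ therefore satisfies $R_q(\theta^q)=0$, and so $|\theta|^q<2$ for $q\le8d^2$. The power sums $s_q$ of the roots are then integers with $|s_q|<2d$ in this range. Choose a prime $\ell\in(4d,8d]$. Since $s_{i\ell}\equiv s_i^\ell\equiv s_i\pmod\ell$, we get $s_{i\ell}=s_i$ for $1\le i\le d$. By Newton's identities, $\theta\mapsto\theta^\ell$ permutes the roots. So every nonzero root is a root of unity.

It follows that $\omega$ is a root modulo $p$ of the $n$-th cyclotomic polynomial, for some $n$ with $\varphi(n)\le\deg\Pi<p-1$. This bound implies $p\nmid n$, so $\omega$ has order $n$. Hence $\varphi(m)\le\deg\Pi$.

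Finally, the pigeonhole principle applied to coefficients in $\{0,\dots,d-1\}$ gives a small polynomial of degree at most $\log p/\log d$. It is divisible by $\Pi$, which proves the bound. □

## 5. ROBUSTNESS TO MISSING SAMPLES, OUTLIERS AND NOISE

**Corollary 2.** *Fix one of the four cases of Theorem 1, and an integer $M$ satisfying its condition. Let $f$ be a signal of the corresponding class. Suppose that an unordered list of $m$ numbers consists of the samples of $f$ at $m-s$ distinct unknown grid points, together with $s$ arbitrary numbers. If $m-2s\ge M$, then every signal of the same class that explains $m-s$ entries of the list in this way is equivalent to $f$.*

*Proof.* At least $m-2s$ entries are explained by both signals, so the two signals share $M$ values. □

Consider $K$-bandlimited signals with $K=o(N/\log^6N)$. Then $o(N)$ samples at arbitrary unknown grid locations are enough. If all $N$ samples are taken, a fraction $1/2-o(1)$ of them may be corrupted. The fraction $1/2$ cannot be exceeded, since half of the list could come from a second signal.

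**Corollary 3.** *In the setting of Corollary 1, but with arbitrary $\boldsymbol\epsilon$, there is a finite constant $c=c(N,K)$ with the following property. Suppose that $\|\boldsymbol y-\boldsymbol P'\boldsymbol{\Phi x}'\|_2\le\|\boldsymbol\epsilon\|_2$ for some permutation matrix $\boldsymbol P'$, and let $g$ have coefficients $\boldsymbol x'$. Then*

$$\min_{\gamma\ne0,\ \delta}\|f-g(\gamma\,\cdot+\delta)\|_2\le c\,\|\boldsymbol\epsilon\|_2.$$

*Proof.* Fix $\boldsymbol P$ and $\boldsymbol P'$, and consider the linear map $(f,g)\mapsto\boldsymbol Pf-\boldsymbol P'g$ on pairs of $K$-bandlimited signals. By Corollary 1, its kernel is covered by the finitely many kernels of the maps $(f,g)\mapsto f-g(\gamma\,\cdot+\delta)$. It therefore lies in one of them, and that map factors linearly through the first one. Now use $\|\boldsymbol Pf-\boldsymbol P'g\|_2\le2\|\boldsymbol\epsilon\|_2$ and take the largest constant over $\boldsymbol P,\boldsymbol P'$. □

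## 6. GUARANTEES COMPARED TO EARLIER RESULTS

### 6.1. Unlabeled sensing

Theorem 1 of [1] gives $2N$ solutions for a single real harmonic and odd $N$. Corollary 1 shows that, on a long enough prime grid, shifts and reflections remain the only solutions for every bandwidth when all frequencies are present. Other multipliers can occur when frequencies are absent. For example, $\cos(2\pi j/N)$ and $\cos(4\pi j/N)$ have the same unordered samples for odd $N$.

Unnikrishnan, Haghighatshoar and Vetterli [2] proved that, almost surely, any $2K$ unlabeled rows of a random matrix with i.i.d. continuous entries determine every signal. Dokmanić [3] and Tsakiris and Peng [4] extended this to other unknown transformations. These results need generic subspaces and do not apply to the Fourier matrix.

Marziliano and Vetterli [5] proposed search algorithms for discrete bandlimited signals sampled at unknown grid locations. Corollary 2 gives a uniqueness guarantee for that problem on prime grids, without using the order of the samples.

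### 6.2. Roots of unity on curves

The closest general tool that we know is the theorem of Beukers and Smyth [6]. A curve whose Newton polygon has area $V$ either has a binomial component or contains at most $22V$ points whose coordinates are roots of unity.

Write $f(j)=F(\zeta^j)$ and $g(j)=G(\zeta^j)$ with Laurent polynomials $F,G$. The curve $F(z)=G(w)$ has $V\le2L^2$, so this route needs order $K^2$ shared values. Corollary 1 replaces this by order $K\log^6K$, and Theorem 1(b) replaces it by order $K$ on very fine prime grids. Both are optimal apart from the logarithmic factor and the constants, because $K$ samples are needed even with labels. Parts (c) and (d) allow degrees of order $N$, for which the area bound gives nothing.

The case $M=N$ with rational Fourier coefficients is the classical fact that cospectral circulants of prime order differ by a multiplier [14]. Reduction modulo $1-\zeta$ is a standard step in proofs of Chebotarev's theorem [7]. Polynomial identities were used to force a permutation of $\mathbb F_p$ to be affine in [15]. The use of a maximal set with distinct subset sums in Theorem 3 is standard in additive combinatorics.

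### 6.3. Limits of the guarantees

Theorem 1 needs some restriction on $N$. For even $N$, the inequivalent signals $\zeta^j$ and $\zeta^{2j}$ share $N/2$ values. We do not know whether Corollary 1 has an analogue for composite $N$, or whether its logarithmic factor can be removed. We have not estimated the constant in Corollary 3, and our proof does not yield an efficient decoder for real-valued data.
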